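# Early Stopping versus Bayes Learning in Overrealizable Multilayer Networks

Claude

*Autonomous unpublished manuscript*

**Abstract**

In a network with surplus hidden units, the average learning curve can pass through a minimum before the parameter converges. We ask how this minimum compares with the error of Bayes learning, for a fixed initial parameter and a large number $N$ of data. In three-layer linear networks there is an exact tie: from almost every initial parameter no deterministic stopping time beats Bayes learning, and from an open set one matches it. In sigmoidal perceptrons early stopping wins by an unbounded factor. From an open set of initial parameters its error is bounded independently of the number $H$ of hidden units, while the Bayes error grows with $H$. For one input, a constant target and $H\ge5$, the two errors are at most $5/2$ and at least $\sqrt H$, in units of $\sigma^2/N$.

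## 1 Introduction

The subject of this paper is the lowest point of a learning curve. In regular models, early stopping gains little ([2]). Fukumizu ([1]) found a different behavior in *overrealizable* cases, where a smaller network realizes the target. He observed overtraining in perceptrons and linear networks, established it for linear networks with balanced initial weights, and conjectured that it is universal. He also suggested that a good stopping rule would reduce the cost of the surplus parameters, which is high for the maximum likelihood estimator ([3]).

There is now a benchmark for this suggestion. The error of Bayes learning is governed by the *learning coefficient* $\lambda$ ([4]), which is known for linear networks ([5],[6],[7]) and some perceptrons ([8]). Can early stopping reach the Bayes error, or go below it? We know of no earlier answer in overrealizable cases. Comparisons exist for variational Bayes learning ([9]) and for gradient flow in ordinary least squares ([10]), and local learning coefficients have been used in generalization bounds ([11]). Slow learning near duplicated units is studied in [12],[13],[14], and near duplicated mixture components in [15].

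We answer the question for both models of [1], and the answers differ. In perceptrons, early stopping beats Bayes learning by an arbitrarily large factor from an open set of initial parameters (Theorem 1). We also obtain an exact limit law, and show that overtraining fails with positive probability (Theorem 2). In linear networks, the Bayes error is exactly the best that early stopping attains outside a null set of initial parameters (Theorem 3).

## 2 Batch learning and Bayes learning

The multilayer perceptron (MLP) with $L$ inputs, $H$ hidden units and one output is

$$f(x;\theta)=\eta+\sum_{j=1}^H w_j\,s(u_j\cdot x+\zeta_j),\qquad s(t)=\frac1{1+e^{-t}}.$$

The linear neural network (LNN) is $f(x;\theta)=BAx$, where $A$ is $H\times L$ and $B$ is $M\times H$. We assume the following.

(a) The inputs $x^{(1)},\dots,x^{(N)}$ are independent, with a compactly supported density $q$ that is bounded below on a ball around the origin.

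(b) The outputs are $f_0(x^{(\nu)})+v^{(\nu)}$, with independent noise $v^{(\nu)}\sim N(0,\sigma^2I)$. The model realizes $f_0$, and we call $\theta$ *true* if $f(\cdot;\theta)=f_0$.

(c) The initial parameter $\theta^0$ depends neither on $N$ nor on the data.

Put $F=f(\cdot;\theta)-f_0$. Let $\langle\cdot,\cdot\rangle$ be the inner product of $L^2(q)$, and $\langle\cdot,\cdot\rangle_N$ its sample version. The generalization error is $E_{gen}=\|F\|^2$. Batch learning in continuous time is

$$\dot\theta=-\nabla\Lambda,\qquad \Lambda=\tfrac12\|F\|_N^2-\langle F,v\rangle_N .$$

Up to an additive constant, $\Lambda$ is the empirical squared error divided by $2N$. For $t'<t$,

$$|\theta(t)-\theta(t')|^2\le (t-t')\{\Lambda(\theta(t'))-\Lambda(\theta(t))\}.\tag{1}$$

Since $\Lambda\ge-\frac12\|v\|_N^2$, the solution exists for all time. The *noiseless flow* $\bar\theta(t)$ is the gradient flow of $K=\frac12\|F\|^2$ from $\theta^0$. We measure the bottom of the average learning curve by

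$$\gamma(\theta^0)=\limsup_{N\to\infty}\ \frac N{\sigma^2}\,\inf_{t\ge0}\mathrm E[E_{gen}(t)].\tag{2}$$

A *prior* means a positive analytic density on a closed ball whose interior contains a true parameter. The expected Kullback–Leibler error of the Bayes predictive distribution is $\lambda/N+o(1/N)$, where the prior mass of $\{K\le\kappa\}$ is $\kappa^{\lambda+o(1)}$ as $\kappa\to0$ ([4]). The Kullback–Leibler error of a single network is $E_{gen}/(2\sigma^2)$. We must therefore compare $\gamma$ with $2\lambda$.

The letters $c,C$ denote positive constants independent of $N$ and $t$, and $|\cdot|$ is the Euclidean or Frobenius norm.

## 3 Learning curves – Local Analysis –

We call a true parameter $\theta^*$ *definite* if there are analytic coordinates $(p,y,\xi)$ centered at $\theta^*$ in which

$$F=\Phi(p)y+Q(p;\xi)+R,\qquad \|\Phi(0)y+Q(0;\xi)\|\ge c\,(|y|+|\xi|^2).\tag{3}$$

Here $\Phi(p)y$ is linear in $y$, and $Q(p;\xi)$ is quadratic in $\xi$. The remainder $R$ is a sum of monomials of the types $yy$, $y\xi$, $\xi\xi\xi$. All coefficients are smooth in $(x,\theta)$. The block $\xi$ may be absent.

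Let $\mathcal C$ be the cone of all functions $\Phi(0)y+Q(0;\xi)$, and let $\mathcal V$ be a finite-dimensional space containing it. For a standard Gaussian vector $Z$ in $\mathcal V$, put

$$S(z)=\sup\{\langle g,z\rangle: g\in\mathcal C,\ \|g\|\le1\},\qquad \delta(\mathcal C)=\mathrm E[S(Z)^2].$$

For convex cones, $\delta$ is the statistical dimension ([18]). It increases with the cone. It equals $n$ for an $n$-dimensional space, and $n-\frac12$ for a half of that space.

**Proposition 1.** *If the noiseless flow converges to a definite $\theta^*$, then $\gamma(\theta^0)\le\delta(\mathcal C)$. Moreover, from every $\theta^0$ near a definite $\theta^*$, the noiseless flow converges to a nearby definite parameter $(p,0,0)$.*

*Proof.* Consider the finite list of functions $g(x,\theta)$ consisting of $F$, the coefficients in (3), and their first derivatives in $\theta$. Put

$$e=N^{-1/2}+\max_{g,g'}\sup_\theta\big(|\langle g,v\rangle_N|+|\langle g,g'\rangle_N-\langle g,g'\rangle|\big).$$

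The supremum is over a small coordinate box. For $F$ and $\nabla F$ it also covers a compact neighborhood of the noiseless path. By Sobolev's inequality in $\theta$ and Rosenthal's inequality, every moment of $\sqrt N e$ is bounded. We work on the event that $e$ is small.

Let $m=|y|+|\xi|^2$, and let $X=y\,\partial_y+\frac12\xi\,\partial_\xi$. In the box, $\|F\|\asymp m$ and $|X|\le Cm^{1/2}$. The function $XF-F$ has the same form as $R$, which is $O(m^{3/2})$. Hence

$$\Lambda=\tfrac12\|F\|^2+O(em),\qquad X\Lambda=\|F\|^2-\langle F,v\rangle_N+O\big(m^{3/2}(m+e)\big).\tag{4}$$

Take $C_0$ large. Where $\Lambda\ge C_0e^2$, eq.(4) gives $X\Lambda\asymp\Lambda\asymp m^2$, so that $|\nabla\Lambda|\ge c\Lambda^{3/4}$. In this region $\dot\Lambda\le-c\Lambda^{3/2}$, and the length of the path is at most $C$ times the initial value of $\Lambda^{1/4}$. Setting $e=0$ proves the second assertion.

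Once $\Lambda\le C_0e^2$, we have $m\le Ce$ and $\Lambda\ge-Ce^2$ within the box. By (1), the parameter then moves at most $Ce\sqrt t$ in a further time $t$.

Fix $t_0$ with $\bar\theta(t_0)$ close to $\theta^*$. Gronwall's inequality gives $\theta(t_0)=\bar\theta(t_0)+O(e)$. Thus the path stays in the box after $t_0$, and

$$m(t)\le C\Big(e+\frac1{t-t_0}\Big)\qquad\text{for } t_0<t\le c/e^2.\tag{5}$$

Let $\sqrt N\ll T\ll N$, and draw $t$ uniformly from $[T,2T]$, independently of the data. Then $m(t)=O_p(N^{-1/2})$. Also $\theta(t)\to\theta^*$ in probability, because $t_0$ can be taken arbitrarily large. When $2T\le c/e^2$, the average of $|\nabla\Lambda|^2$ over $[T,2T]$ is at most $Ce^2/T$. Therefore $X\Lambda=o_p(1/N)$, and (4) gives

$$\|F\|^2=\langle F,v\rangle_N+o_p(1/N).\tag{6}$$

Define $z\in\mathcal V$ by $\langle g,z\rangle=\langle g,v\rangle_N$ for all $g\in\mathcal V$. Then $\sqrt Nz/\sigma$ converges in law to $Z$. For $g=\Phi(0)y+Q(0;\xi)$, eq.(6) gives $\|g\|^2\le\|g\|S(z)+o_p(1/N)$. Hence $E_{gen}(t)\le S(z)^2+o_p(1/N)$.

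Now take $T=N^{3/4}$. On the event $2T\le c/e^2$, we have $NE_{gen}(t)\le CNe^2$, which is uniformly integrable. The complement has probability smaller than any power of $1/N$. On it, (1) bounds $E_{gen}(t)$ by a polynomial in $N$ and $\|v\|_N$. We may thus take expectations. The infimum in (2) is at most the average over $[T,2T]$. ∎

## 4 Early stopping in multilayer perceptrons

### 4.1 Comparison with Bayes learning

Write $\tilde x=(x,1)$ and $\tilde u=(u,\zeta)$. Let the target be

$$f_0=\eta^*+\sum_{i=1}^r w_i^*s(\tilde u_i^*\cdot\tilde x),\qquad 0\le r<H,$$

in minimal form: $w_i^*\ne0$, $u_i^*\ne0$, and $\tilde u_i^*\ne\pm\tilde u_j^*$ for $i\ne j$. It has $d_0=1+r(L+2)$ parameters.

**Theorem 1 (Early stopping can beat Bayes learning).**

*(i) For every $H>r$, there is a nonempty open set of initial parameters on which*
$$\gamma\le d_0+\tfrac12(L^2+3L-1).$$

*(ii) Let $k\ge2$ and $n=\binom{L+k}{L}$. If $H>k(n-1)$, then $2\lambda\ge n$ for every prior.*

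Thus $2\lambda$ grows at least like $H^{L/(L+1)}$, while the bound on $\gamma$ is independent of $H$. For $L=1$ and $H\ge5$,

$$\gamma\le3r+\tfrac52,\qquad 2\lambda\ge\lceil\sqrt H\,\rceil .$$

For the zero target used in [1], five hidden units suffice for a strict inequality. Concentrating the prior near a true parameter does not remove it. There is no conflict with the average optimality of Bayes learning, since overrealizable targets have prior probability zero.

We need a variant of a standard independence lemma (cf. [19]).

**Lemma 1.** *If polynomials satisfy $P+\sum_{i=1}^r\sum_{k=0}^2P_{ik}\,s^{(k)}(\tilde u_i^*\cdot\tilde x)=0$ on a ball, they are all zero.*

*Proof.* Continue the identity to $\mathbb C^L$. Suppose that some unit has a nonzero coefficient, and choose such a unit $i$ with the largest $|u_i^*|$. The function $s^{(k)}(\tilde u_i^*\cdot\tilde x)$ has a pole of order $k+1$ on each hyperplane $\tilde u_i^*\cdot\tilde x=n\pi\sqrt{-1}$ with $n$ odd.

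Another unit $j$ in the identity shares this hyperplane only if $\tilde u_j^*=\kappa\tilde u_i^*$, where $0<|\kappa|<1$ and $\kappa n$ is an integer. For each $j$ this holds for at most one prime $n$. So the nonzero $P_{ik}$ with the largest $k$ vanishes on infinitely many parallel hyperplanes, a contradiction. ∎

*Proof of Theorem 1 (i).* We choose $\theta^*$ as follows. The first $r$ units are those of the target. For $j>r$, take $u_j=0$ and $w_js''(\zeta_j)>0$, for example a positive output weight and a negative threshold. Choose $\eta$ to make $\theta^*$ true.

Let $p$ consist of the deviations of $(w_j,\zeta_j)$ for $j>r$. Let $y$ consist of the deviations of the first $r$ units, together with

$$\eta+\sum_{j>r}w_js(\zeta_j)-\eta^*\qquad\text{and}\qquad \ell=\sum_{j>r}w_js'(\zeta_j)u_j .$$

Let $\xi=(u_{r+2},\dots,u_H)$. These are coordinates, and for fixed $p$ the vector $u_{r+1}$ is linear in $(\ell,\xi)$.

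Taylor's formula gives the expansion in (3). The map $\Phi$ is independent of $p$. Its image is spanned by the $d_0$ derivatives of the target with respect to its parameters and by the $L$ linear functions. The quadratic term is

$$Q(p;\xi)=\tfrac12\sum_{j>r}w_js''(\zeta_j)(u_j\cdot x)^2\Big|_{\ell=0}.$$

As a quadratic form in $x$, it has trace at least $c|\xi|^2$. By Lemma 1, $\theta^*$ is definite. For every small $p$, the cone lies in a half of a space of dimension $d_0+L+L(L+1)/2$. Proposition 1 gives the bound. ∎

*Proof of Theorem 1 (ii).* We use the smoothing effect of convolution (cf. [21]). Any prior is bounded by a multiple of the uniform distribution on a cube, so let $\theta$ be uniform on a cube. Let $J(\theta)\in\mathbb R^n$ list the Taylor coefficients of $f(\cdot;\theta)$ at $x=0$ up to order $k$. Its nonconstant part is a sum of $H$ independent copies of

$$\big(w\,s^{(|\alpha|)}(\zeta)\,u^\alpha/\alpha!\big)_{1\le|\alpha|\le k}.$$

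For a real polynomial $P$ of degree at most $k$, the integral of $\exp(\sqrt{-1}P)$ over a fixed cube has modulus at most $C\|P\|^{-1/k}$. Here $\|P\|$ is the largest modulus of a nonconstant coefficient ([20], Proposition 2.1).

Apply this in the variable $u$ at a frequency $\omega\in\mathbb R^{n-1}$, and choose $\alpha$ with $|\omega_\alpha|$ maximal. The characteristic function of one copy is bounded by

$$C|\omega|^{-1/k}\,\mathrm E\,|w\,s^{(|\alpha|)}(\zeta)|^{-1/k}.$$

The expectation is finite, because $k\ge2$ and the real zeros of $s^{(j)}$ are simple. Indeed, $s^{(j)}=P_j(s)$ with $P_1=s(1-s)$ and $P_{j+1}=s(1-s)P_j'$. By Rolle's theorem, $P_j$ has $j+1$ distinct zeros in $[0,1]$, which is its degree.

Since $H/k>n-1$, the characteristic function of the sum is integrable, so the sum has a bounded density. The constant coefficient contains the independent uniform variable $\eta$. Hence $J$ has a bounded density on $\mathbb R^n$.

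Let $J_0$ list the coefficients of $f_0$. Each derivative of $F$ in $x$ is uniformly bounded on the ball in (a). The Gagliardo–Nirenberg inequality therefore gives $|J-J_0|\le C_\epsilon\|F\|^{1-\epsilon}$ for every $\epsilon>0$. Thus $\{K\le\kappa\}$ has mass $O(\kappa^{n(1-\epsilon)/2})$, and $2\lambda\ge n$. ∎

The bounded cost does not require the surplus units to be nearly constant. For $r\ge1$, divide all $H$ units into $r$ nonempty groups. Give group $i$ the input weight $\tilde u_i^*$ and nonzero output weights of one sign with sum $w_i^*$. We call this a *split parameter*, and use coordinates like those of [12],[13].

Let $W_i$ be the total output weight of group $i$. Put $\pi_j=w_j/W_i$ and $\bar u_i=\sum_j\pi_j\tilde u_j$, with sums within the group. Let $p$ describe the proportions $\pi_j$, and $y$ the deviations of $(\eta,W_i,\bar u_i)$. Let $\xi$ list the differences $\tilde u_j-\bar u_i$, omitting one in each group. The terms linear in $\xi$ cancel, so

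$$F=F^r(y)+Q(p;\xi)+O(|y||\xi|^2+|\xi|^3),\tag{7}$$

where $F^r$ is the error of the $r$-unit network, and

$$Q=\tfrac12\sum_i w_i^*\,s''(\tilde u_i^*\cdot\tilde x)\sum_{j\in\text{group }i}\pi_j\big((\tilde u_j-\bar u_i)\cdot\tilde x\big)^2 .$$

Again $\Phi$ is independent of $p$, and Lemma 1 shows that the parameter is definite. Near it, $\gamma\le d_0+r(L+1)(L+2)/2$ for every $H$.

### 4.2 Shape of the learning curve

**Theorem 2 (Limit law and failure of overtraining).**

*(i) Let $L=1$ and $H\ge r+2$. On a nonempty open set of initial parameters, for all times $\sqrt N\ll t_N\ll N$,*
$$NE_{gen}(t_N)/\sigma^2\ \longrightarrow\ \chi^2_{3r+2}+\max(Z_0,0)^2\quad\text{in law},$$
*where $Z_0$ is an independent standard normal variable.*

*(ii) Let $H>r\ge1$, with $L$ arbitrary. On a nonempty open set of initial parameters, the following holds with probability at least $c$ for all large $N$: the parameter converges, and*
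$$E_{gen}(\infty)\le\inf_{t\ge0}E_{gen}(t)+CN^{-5/4}.$$

Part (ii) shows that overtraining of order $1/N$ is not a property of almost all runs in overrealizable cases. It makes no claim about the average curve.

*Proof.* For (i), use the parameter $\theta^*$ from Theorem 1 (i). For (ii), use a split parameter. Let $P$ be the orthogonal projection onto $\mathcal T=\operatorname{im}\Phi$, and let $\mathcal V$ contain $\mathcal T$ and all $Q(p;\xi)$. We take the initial parameters near $\theta^*$ that satisfy $\|PF\|<\|F\|^{3/2}$. This open set is nonempty, since $PF=0$ can be solved for $y$ when $\xi\ne0$ is small.

Let $(\phi_i)$ be an orthonormal basis of $\mathcal T$. Put $\omega_i=\langle\phi_i,F-v\rangle_N$ and $\mu=\|F\|+e$. Let $b$ be the matrix whose columns are the gradients of $\langle\phi_i,\Phi y\rangle$. It has full column rank. Differentiating (3) gives

$$\nabla\Lambda=b\,\omega+O(\mu^{3/2}),\qquad \dot\omega=-\big(b^T+O(\mu^{1/2})\big)\nabla\Lambda .$$

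Consequently,

$$\tfrac d{dt}|\omega|\le-c|\omega|+C\mu^{3/2},\qquad |\dot\mu|\le C(|\omega|+\mu^{3/2}).$$

For large $C_1$ and small $\mu$, the path cannot leave the region $|\omega|<C_1\mu^{3/2}$. With probability tending to one, it starts there. So, while it stays in the box,

$$PF=Pz+O(\mu^{3/2}).\tag{8}$$

(i) Here $\mathcal C=\mathcal T+\mathbb R_+\psi$, where $\psi\perp\mathcal T$ is a unit vector and $\dim\mathcal T=3r+2$. Let $\Pi$ be the projection onto $\mathcal C$. Put $F_\psi=\langle F,\psi\rangle$ and $z_\psi=\langle z,\psi\rangle$. Initially $F_\psi$ is a positive constant, and always $F_\psi\ge-Cm^{3/2}$.

If $F_\psi=z_\psi$ at some time before $t_N$, then (3) and (8) give $F=\Pi z+O(e^{3/2})$ at that time. Otherwise $F_\psi>z_\psi$ throughout. In that case, (6) with $T=t_N/2$ and (8) give a time at which $F_\psi(F_\psi-z_\psi)=o_p(1/N)$. At that time $F_\psi=\max(z_\psi,0)+o_p(N^{-1/2})$.

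In both cases, $F=\Pi z+o_p(N^{-1/2})$ at some time before $t_N$. When $m=O(e)$,

$$2\Lambda=\|F-z\|^2-\|z\|^2+O(e^{5/2}).$$

Since $\Lambda$ decreases and $\mathcal C$ is convex, the approximation $F=\Pi z+o_p(N^{-1/2})$ persists until $t_N$. This gives the limit law.

(ii) Put $z_\perp=z-Pz$, and consider the event

$$e\le C_2N^{-1/2},\qquad \langle Q(p;\xi),z_\perp\rangle\le-N^{-1/2}|\xi|^2\quad\text{for all }p,\xi\text{ in the box}.$$

By Lemma 1, some linear functional vanishes on $\mathcal T$ and is at least $c|\xi|^2$ on $Q(p;\xi)$: add the traces of the quadratic forms, with the signs of the $w_i^*$. So the second condition holds for $\sqrt Nz$ in a nonempty open set. For large $C_2$, the event has probability bounded below.

On this event, (5) brings the path into the region $m=O(e)$. The loss of the $r$-unit network is strongly convex near $y=0$. Let $\hat y=O(e)$ be its minimizer and $\hat\Lambda$ its minimum, so that $F^r(\hat y)=Pz+O(e^2)$. Put $y'=y-\hat y$ and $X'=y'\partial_y+\frac12\xi\partial_\xi$. By (7), up to errors $O(e|y'|^2+e^{3/2}|\xi|^2)$,

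$$\Lambda-\hat\Lambda=\tfrac12\|\Phi y'+Q\|^2-\langle Q,z_\perp\rangle,\qquad X'\Lambda=\|\Phi y'+Q\|^2-\langle Q,z_\perp\rangle .$$

Both are comparable to $|y'|^2+e|\xi|^2$. Since $|X'|\le C(|y'|+|\xi|)$, we obtain $|\nabla\Lambda|^2\ge ce(\Lambda-\hat\Lambda)$.

The remaining length of the path is therefore $O(\sqrt e)$. It stays in the box and converges with $y=\hat y$ and $\xi=0$. Hence $E_{gen}(\infty)=\|Pz\|^2+O(e^3)$. On the other hand, at any time with $\|F\|\le\|Pz\|$ we have $\mu=O(e)$, and (8) gives $\|F\|^2\ge\|Pz\|^2-Ce^{5/2}$. ∎

## 5 Early stopping in linear neural networks

Let the target be $C_0x$, with $\operatorname{rank}C_0=r\le H$, and put $\Sigma=\mathrm E[xx^T]$. For a true parameter with $\operatorname{rank}A=a$ and $\operatorname{rank}B=b$, the derivative of $(A,B)\mapsto BA$ has rank

$$d=LM-(L-a)(M-b).$$

For a prior on a sufficiently large ball around the origin, $2\lambda$ is the codimension of the set of true parameters ([5],[6],[7]).

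**Theorem 3 (Exact tie).** *For almost every $\theta^0$, the noiseless flow converges to a true parameter, the upper limit in (2) is a limit, and*
$$\gamma(\theta^0)=d\ \ge\ 2\lambda ,$$
*where $d$ is evaluated at that parameter. Equality holds on a nonempty open set. If $L=M\ge H$ and the initial weights are independent with a common density, then*
$$2\lambda\le\mathrm E[\gamma(\theta^0)]\le\Big(1+\frac{r+1}{2L}\Big)2\lambda .\tag{9}$$

In the linear experiment of [1], $L=M=2$, $H=1$ and $r=0$. For these sizes, $\gamma=2\lambda=2$ from almost every initial parameter.

### 5.1 Limit of the noiseless flow

Put $h=H+r-a-b$. Near a true parameter there are analytic coordinates $(p,y,\alpha,\beta)$, with $y\in\mathbb R^d$, $\alpha$ of size $h\times(L-a)$, and $\beta$ of size $(M-b)\times h$. In them, the entries of $BA-C_0$ generate the same ideal as those of $y$ and $\beta\alpha$ ([7], Lemma 3.1). Thus, for an analytic matrix $\Psi$,

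$$K=\tfrac12|\Psi(\theta)(y,\beta\alpha)|^2\asymp|y|^2+|\beta\alpha|^2 .\tag{10}$$

We call the parameter *singular* if $h(L-a)(M-b)>0$. A nonsingular parameter is definite, with $\xi$ absent and $\delta(\mathcal C)=d$. Near it, the true set is a manifold of codimension $d$. Also $|\nabla K|^2\ge cK$ there, so convergence to it is exponential.

The balance condition $AA^T=B^TB$ of [1] forces $a=b=r$, which is singular when $r<\min(H,L,M)$. We need to know that such limits are exceptional. Related results for particular initializations are in [16],[17]. The rescaling below is akin to the blow-up of degenerate saddles in [24].

**Lemma 2.** *For almost every $\theta^0$, the noiseless flow converges to a nonsingular true parameter.*

*Proof.* For two factors and a nonsingular input covariance, the flow converges to a global minimizer from almost every initial point ([22]).

Fix a singular $\theta^*$ and write $\xi=(\alpha,\beta)$. By (10), the nearby true parameters with the same $d$ are those with $y=0$ and $\xi=0$. By a countable covering, it suffices to show that the trajectories which stay near $\theta^*$ and converge to such a point form a null set.

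*Step 1: the rate.* We first check $|\nabla K|\ge cK^{3/4}$, an exponent known from [16]. Let $(\Gamma_1,\Gamma_2)=\Psi^T\Psi(y,\beta\alpha)$, so that $2K=\langle\Gamma_1,y\rangle+\langle\Gamma_2,\beta\alpha\rangle$. Up to $O(K)$, the derivatives of $K$ in $y,\alpha,\beta$ are $\Gamma_1$, $\beta^T\Gamma_2$, $\Gamma_2\alpha^T$.

In the left singular basis of $\beta$ and the right singular basis of $\alpha$, with singular values $\beta_i$ and $\alpha_j$, we have $|(\beta\alpha)_{ij}|\le\beta_i^2+\alpha_j^2$. The Cauchy–Schwarz inequality gives

$$\langle\Gamma_2,\beta\alpha\rangle\le C|\beta\alpha|^{1/2}\big(|\beta^T\Gamma_2|+|\Gamma_2\alpha^T|\big).$$

Hence $K\le C(|\nabla K|+K)K^{1/4}$, as required. It follows that $K=O(t^{-2})$, and that the distance to the limit is $O(t^{-1/2})$.

*Step 2: reduction.* The Hessian at $\theta^*$ is positive semidefinite, with kernel $\{y=0\}$. So there is a local center manifold $\mathcal W$ tangent to $\{y=0\}$, of any prescribed finite smoothness, which contains the nearby equilibria. The strong stable foliation gives a $C^1$ retraction onto $\mathcal W$ that commutes with the flow ([23], Chapter 5). This retraction is a submersion, so it suffices to prove nullity within $\mathcal W$.

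The manifold $\mathcal W$ is a graph of small slope, and $\nabla K$ is tangent to it. Therefore, on $\mathcal W$,

$$|\partial_yK|\le C|\partial_{(p,\xi)}K|=O(K+|\xi|K^{1/2}).$$

Let $y_p(E)$ minimize $|\Psi(p,0,0)(y,E)|$ over $y$. It is linear in $E$, and

$$|\partial_yK|\ge c|y-y_p(\beta\alpha)|-C(|y|+|\xi|)K^{1/2}.$$

These inequalities give first $y=O(|\xi|^2)$, and then $y=y_p(\beta\alpha)+O(|\xi|^3)$. Thus $K|_{\mathcal W}=U_p(\xi)+O(|\xi|^5)$, where $U_p$ is a nonnegative quadratic form in $\beta\alpha$. The flow on $\mathcal W$ is its gradient flow in the induced metric. So, for a positive definite matrix $g_p$,

$$\dot p=O(|\xi|^3),\qquad \dot\xi=-g_p\nabla U_p(\xi)+O(|\xi|^4).$$

*Step 3: rescaling.* Put $\tau=\log t$, $\varrho=t^{-1/2}$ and $\chi=\xi/\varrho$. Then

$$\frac{dp}{d\tau}=O(\varrho),\qquad\frac{d\chi}{d\tau}=\frac\chi2-g_p\nabla U_p(\chi)+O(\varrho),\qquad\frac{d\varrho}{d\tau}=-\frac\varrho2 .\tag{11}$$

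By Taylor's formula, this autonomous field extends across $\varrho=0$ as a $C^2$ field.

On our trajectories, Step 1 shows that $\chi$ is bounded and $p=p_\infty+O(\varrho)$. Up to $O(\varrho)$, the variable $\chi$ therefore follows a gradient flow of the polynomial

$$V=U_{p_\infty}(\chi)-\tfrac14\chi^Tg_{p_\infty}^{-1}\chi .$$

For large $C$, the function $\tilde V=V+C\varrho^2$ decreases at rate at least $c(|\nabla V|+\varrho)^2$. Łojasiewicz's inequality gives $(\tilde V-\lim\tilde V)^\vartheta\le C(|\nabla V|+\varrho)$ for some $\vartheta\in[\frac12,1)$ and all large $\tau$. Hence $\chi$ has finite length, and the trajectory converges to an equilibrium of (11).

Every such equilibrium is linearly unstable. At $\chi=0$, the Hessian of $V$ is negative definite. At $\chi=(\alpha,\beta)\ne0$, it is negative along $(\alpha,-\beta)$, because

$$U_p\big((1+\kappa)\alpha,(1-\kappa)\beta\big)=(1-\kappa^2)^2\,U_p(\alpha,\beta).$$

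By the center-stable manifold theorem and a countable covering, the points converging to these equilibria form a null set in $(p,\chi,\varrho)$. This set contains every trajectory under consideration, for every choice of its time origin. Fubini's theorem gives nullity in $\mathcal W$. ∎

### 5.2 Minimum of the generalization error

*Proof of Theorem 3.* Suppose that $\theta^0$ is not true and that its noiseless limit $\theta^*$ is nonsingular. By Lemma 2, this holds almost everywhere. Proposition 1 gives $\gamma\le d$. We prove the matching lower bound along an arbitrary deterministic sequence $t_N$.

Let $\Sigma_N$ be the sample version of $\Sigma$. Put $\varepsilon=\sigma/\sqrt N$ and $G=(BA-C_0)\Sigma_N^{1/2}$. Then

$$2\Lambda=|\rho|^2-\varepsilon^2|Z|^2,\qquad\rho=G-\varepsilon Z,$$

where $Z$ is a standard Gaussian matrix independent of the inputs. By Skorokhod's representation and Fatou's lemma, we may argue with $Z$ fixed and $\Sigma_N=\Sigma+O(\varepsilon)$. Then $E_{gen}=(1+o(1))|G|^2$.

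Let $J$ be the derivative of $G$, and $\Theta=JJ^T$. Write $\bar G(t)$ and $\bar\Theta(t)$ for the corresponding quantities along the noiseless flow, formed with $\Sigma$. Let $P$ project onto the $d$-dimensional image of $\Theta^*=\bar\Theta(\infty)$. Put $t_1=\log^2N$. Passing to subsequences, we consider two cases.

*Case $t_N\le t_1$.* If $t_N$ is bounded, then $E_{gen}(t_N)$ stays away from zero, so assume $t_N\to\infty$. Put $\iota=|\theta-\bar\theta|$. Since $\nabla^2K\succeq-C\sqrt K\,I$ and $\nabla\Lambda-\nabla K=O(\varepsilon)$,

$$\dot\iota\le C\big(\exp(-ct)+\iota\big)\iota+C\varepsilon .$$

Hence $\iota\le C\varepsilon(1+t)$ up to time $t_1$. Subtracting the equations $\dot\rho=-\Theta\rho$ and $\dot{\bar G}=-\bar\Theta\bar G$ gives

$$\tfrac d{dt}(\rho-\bar G)=-\Theta^*(\rho-\bar G)+O\big(\varepsilon(1+t)\exp(-ct)+\varepsilon^2(1+t)^2\big).$$

So $P(\rho-\bar G)=o(\varepsilon)$ at $t_N$. Taylor's formula gives $(I-P)(G-\bar G)=o(\varepsilon)$. Together,

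$$G(t_N)=\bar G(t_N)+\varepsilon PZ+o(\varepsilon).\tag{12}$$

The matrix $\bar G(t_N)/\varepsilon$ is deterministic. Along a subsequence it converges or tends to infinity. In either case, Fatou's lemma gives the lower bound $\mathrm E|PZ|^2=d$.

*Case $t_N\ge t_1$.* Apply (12) at $t_1$, where $\bar G=o(\varepsilon)$. Since $\Lambda$ decreases, at all later times $G$ and $\rho$ are $O(\varepsilon)$, and

$$|G|^2=-2\Lambda+2\langle G,\rho\rangle\ge\varepsilon^2|PZ|^2+2\langle G,\rho\rangle-o(\varepsilon^2).$$

It suffices to show that $\langle G,\rho\rangle=o(\varepsilon^2)$ uniformly for $t\ge t_1$.

Let $\mathcal K$ be the set of true parameters with the same $AA^T$ and $B^TB$ as $\theta^*$. It is compact, and its points are nonsingular with the same $d$. While $\theta$ is near $\mathcal K$, it lies within $O(\varepsilon)$ of the true set. So $J$ has $d$ singular values above $c$, and the others are $O(\varepsilon)$. Let $P_\theta$ project onto the first $d$ left singular vectors. Then

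$$(I-P_\theta)G=O(\varepsilon^2),\qquad (I-P_\theta)\dot G=O(\varepsilon|\dot\theta|).$$

Differentiating $\dot G=J\dot\theta$ gives $\ddot G=-\Theta\dot G+O(\varepsilon|\dot\theta|)$. Therefore

$$\tfrac d{dt}|\dot G|\le-c|\dot G|+C\varepsilon|\dot\theta| .\tag{13}$$

We have $\dot G(t_1)=o(\varepsilon)$ and $\dot\theta=O(\varepsilon)$, so $\dot G=-\Theta\rho$ remains $o(\varepsilon)$. Thus $P_\theta\rho=o(\varepsilon)$, and $\langle G,\rho\rangle=o(\varepsilon^2)$.

It remains to see that $\theta$ never leaves the neighborhood of $\mathcal K$. Within a ball, a gradient trajectory of a polynomial has length bounded in terms of the radius, degree and dimension alone ([25]). Integrating (13) therefore gives $\int|\dot G|\,dt=O(\varepsilon)$ up to any exit time.

The learning equation implies $\dot AA^T=B^T\dot B$. Call this matrix $Y$. Both $AA^T$ and $B^TB$ have derivative $Y+Y^T$, and

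$$B^T\tfrac{d}{dt}(BA)\,A^T=YAA^T+B^TB\,Y .$$

In singular bases of $A$ and $B$, this reads $(a_j^2+b_i^2)Y_{ij}=a_jb_i\,[\frac d{dt}(BA)]_{ij}$. Also $Y_{ij}=0$ when $a_jb_i=0$. So $|Y|\le\frac12|\frac d{dt}(BA)|$, and the two Gram matrices move by $O(\varepsilon)$ after $t_1$. Since $\theta(t_1)\to\theta^*$ and $G=O(\varepsilon)$, compactness gives $\operatorname{dist}(\theta,\mathcal K)=o(1)$. There is no exit, and the lower bound is proved.

*Comparison with $2\lambda$.* At a singular parameter, taking a small $\alpha\ne0$ with $y=0$ and $\beta=0$ gives a true parameter with larger $d$. Repeating this shows that nonsingular parameters are dense in the true set. Its codimension $2\lambda$ is therefore the least $d$ among nonsingular parameters. By Proposition 1, this value is attained from all non-true $\theta^0$ near a minimizing parameter.

*Random initial weights.* Let $L=M\ge H$. Nonsingularity then means $a+b=H+r$, so

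$$d=(H+r)\Big(L-\frac{H+r}4\Big)+\Big(a-\frac{H+r}2\Big)^2 .$$

The first term is at least $(H+r)L/2$ and at most $2\lambda$.

The matrix $AA^T-B^TB$ is conserved, and it is almost surely invertible. Let $n_+$ be its number of positive eigenvalues. At the limit, $n_+\le a$ and $H-n_+\le b$, so $n_+\le a\le n_++r$. Hence

$$d-2\lambda\le\big(|n_+-H/2|+r/2\big)^2 .$$

By symmetry, $\mathrm E\,n_+=H/2$. If all hidden units but one are fixed, eigenvalue interlacing confines $n_+$ to two consecutive values. The Efron–Stein inequality gives $\operatorname{Var}n_+\le H/4$. Therefore

$$\mathrm E\,d-2\lambda\le\tfrac14(\sqrt H+r)^2\le\tfrac14(H+r)(1+r),$$

which proves (9). ∎

## 6 Conclusion

We compared the minimum of the average learning curve with the Bayes error. In linear networks, learning almost always selects a smooth component of the true set and pays its codimension, and Bayes learning pays the smallest such codimension. In perceptrons, learning can enter a cone of functions whose dimension is independent of the number of surplus units, while the Bayes error keeps growing. On this question, linear networks are not a faithful model of perceptrons.

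Our results concern continuous time and a fixed network size. For perceptrons they hold on open sets that depend on the target, and the sample size needed may depend on $H$. The typical value of $\gamma$ under a symmetric random initialization of a perceptron remains open.
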